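# A sharp replacement for upper level strict complementarity in the aggregation smoothing method for MPCC under linear independence

Claude

*Autonomous unpublished manuscript*

**Abstract** Yin and Zhang (2006) proved that second-order points of the aggregation smoothing of a mathematical program with complementarity constraints (MPCC) converge to a B-stationary point if the linear independence constraint qualification (LICQ) and upper level strict complementarity (ULSC) hold at the limit. For the same method, with $C^2$ data and LICQ, we replace ULSC by the weakest possible condition on the first and second derivatives at the limit. Every accumulation point satisfying LICQ is either B-stationary or a *trap*, a property defined through an auxiliary quadratic problem. Conversely, every trap is a limit of strict local minimizers of the smoothed problems after a $C^2$ change of the objective that preserves its gradient and Hessian at that point. Under a strict form of the trap condition, local minimizers converge to the trap without any change of the objective. The convergence theorem also covers vertical complementarity constraints and first-order residuals of size $o(t\ln(1/t))$, where $t$ is the smoothing parameter.

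**Keywords** MPCC · Aggregation function · LICQ · ULSC condition · B-stationary point · Global convergence

## 1 Introduction

This paper is concerned with the MPCC

$$
\begin{array}{ll}
\text{minimize} & f(z)\\
\text{subject to} & \min\{G_{i1}(z),\dots,G_{i\ell}(z)\}=0,\quad i=1,\dots,m,\\
& g(z)\le 0,\quad h(z)=0,
\end{array}\tag{1}
$$

where $z\in\mathbb R^n$ and all functions are twice continuously differentiable. For $\ell=2$ the first constraints are the usual conditions $0\le G_{i1}\perp G_{i2}\ge0$. Larger $\ell$ gives the vertical constraints of Scheel and Scholtes (2000).

Smoothing and relaxation methods replace (1) by ordinary nonlinear programs. Under LICQ, limits of second-order points of such programs are typically M-stationary (Scholtes 2001; Lin and Fukushima 2005), which does not exclude feasible descent directions. To obtain B-stationarity, Fukushima and Pang (1999) assumed asymptotic weak nondegeneracy, and Scholtes (2001) assumed ULSC. Nonvanishing biactive multipliers are also used in the recent analyses of Lämmel and Shikhman (2025, 2026). Wang and Biegler (2026) study a shifted smoothing under a second-order condition on the iterates, and Wang et al. (2026) obtain C- and M-stationary limits for vertical constraints. The algorithms of Nurkanović and Leyffer (2025) and Birgin and Martínez (2026) reach B-stationary points without ULSC, but they rely on combinatorial steps.

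Yin and Zhang (2006) used the aggregation function

$$
G_i(t,z)=-t\ln\sum_{j=1}^{\ell}\exp(-G_{ij}(z)/t),\qquad t>0,\tag{2}
$$

and the smooth problems

$$
(\mathbf P_t)\qquad \text{minimize } f(z)\quad\text{subject to}\quad G_i(t,z)=0\ \ (i=1,\dots,m),\quad g(z)\le0,\quad h(z)=0 .
$$

Their Theorem 3.1 states that, for $\ell=2$, if exact second-order points of $(\mathbf P_t)$ and their multipliers converge as $t\to0$, and LICQ and ULSC hold at the limit, then the limit is B-stationary. This smoothing was studied further by Li et al. (2012) and, for vertical constraints, by Zhang et al. (2013).

In this paper we keep $(\mathbf P_t)$ and LICQ, and determine how far ULSC can be weakened. The answer is an explicit condition on the first and second derivatives at the limit: the point must not be a trap in the sense of Definition 2.1. The condition is sufficient (Theorem 3.1), and no weaker condition on these derivatives is sufficient (Theorem 4.1). To our knowledge, no such necessary and sufficient condition was known for this method.

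One consequence is that ULSC may fail for one constraint, provided the Hessian form of the Lagrangian vanishes at no nonzero critical direction. On the other hand, ULSC cannot simply be deleted: with two pairs of nonnegative variables and a strictly convex quadratic objective, local minimizers of $(\mathbf P_t)$ can converge to a point that is not B-stationary.

Three ideas come from earlier work. The test vector in Lemma 3.1 is that of Fukushima and Pang (1999) and Yin and Zhang (2006). Describing a trajectory by a rescaled auxiliary problem is familiar for exponential penalties (Cominetti and San Martín 1994). Proving necessity by varying the objective follows Gould and Tolle (1971).

Section 2 defines traps and collects properties of (2). Section 3 proves the convergence theorem, Section 4 proves its converses, and Section 5 contains further remarks.

Notation: $\sigma(t)=t\ln(1/t)$ for $0<t<1$, and $C$ denotes positive constants independent of $t$ and of the iteration index. Derivatives are taken with respect to $z$.

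## 2 Preliminaries

Let $\bar z$ be feasible for (1), and put

$$
A_i=\{j\mid G_{ij}(\bar z)=0\},\quad \mathcal A=\{(i,j)\mid j\in A_i\},\quad \mathcal I=\{r\mid g_r(\bar z)=0\},
$$

$a_{ij}=\nabla G_{ij}(\bar z)$ and $b_r=\nabla g_r(\bar z)$. LICQ means that the vectors $a_{ij}$ $((i,j)\in\mathcal A)$, $b_r$ $(r\in\mathcal I)$ and $\nabla h_l(\bar z)$ are linearly independent. The point $\bar z$ is *B-stationary* if $\nabla f(\bar z)^Td\ge0$ whenever

$$
\min_{j\in A_i}a_{ij}^Td=0\ \text{ for all } i,\qquad b_r^Td\le0\ \text{ for } r\in\mathcal I,\qquad \nabla h(\bar z)^Td=0 .
$$

For $w=(u,\lambda,\mu)$ let

$$
L(z,w)=f(z)-\sum_{i,j}u_{ij}G_{ij}(z)+\lambda^Tg(z)+\mu^Th(z).
$$

Call a vector *M-signed* if it is nonnegative or has only one nonzero entry. The point $\bar z$ is *M-stationary* if there is $\bar w=(\bar u,\bar\lambda,\bar\mu)$ with

$$
\nabla L(\bar z,\bar w)=0,\qquad \bar u_{ij}=0\ \text{ off }\mathcal A,\qquad \bar\lambda\ge0,\qquad \bar\lambda_r=0\ \text{ off }\mathcal I,\tag{3}
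$$

and every $\bar u_i=(\bar u_{ij})_j$ is M-signed. Under LICQ, $\bar w$ is unique. ULSC means that $\bar u_{ij}\neq0$ for all $j\in A_i$ whenever $|A_i|\ge2$.

At an M-stationary point satisfying LICQ, put $H=\nabla^2L(\bar z,\bar w)$, $\bar\nu_i=\sum_j\bar u_{ij}$ and

$$
\begin{aligned}
\mathcal E&=\{(i,j)\in\mathcal A\mid \bar u_{ij}\ne0\},\\
\mathcal P&=\{(i,j)\in\mathcal A\mid \bar u_{ij}=0,\ \bar\nu_i>0\},\\
\mathcal N&=\{(i,j)\in\mathcal A\mid \bar u_{ij}=0,\ \bar\nu_i<0\}.
\end{aligned}
$$

The remaining active pairs belong to constraints with $\bar\nu_i=0$, for which $\bar u_i=0$. ULSC implies $\mathcal P=\mathcal N=\emptyset$.

**Proposition 2.1** (Scheel and Scholtes 2000) *An M-stationary point satisfying LICQ is B-stationary if and only if $\mathcal N=\emptyset$.*

*Proof* If $\mathcal N=\emptyset$, then $\bar u_{ij}<0$ occurs only when $A_i=\{j\}$, and (3) gives B-stationarity. If $(i,j)\in\mathcal N$, let $\bar u_{ip}<0$. Choose $d$ with $a_{ip}^Td=1$ that is orthogonal to the other active gradients. This $d$ is admissible in the definition of B-stationarity, and $\nabla f(\bar z)^Td=\bar u_{ip}<0$. □

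For $\tau\ge0$ consider the auxiliary problem

$$
(\mathbf Q_\tau)\qquad
\begin{array}{ll}
\text{minimize} & \tfrac12d^THd\\
\text{subject to} & a_{ij}^Td=0\ \text{ on }\mathcal E,\qquad a_{ij}^Td\ge\tau\ \text{ on }\mathcal P,\\
& \min_{j\in A_i}a_{ij}^Td=0\ \text{ if }\bar\nu_i=0,\qquad \nabla h(\bar z)^Td=0,\\
& b_r^Td=0\ \text{ if }\bar\lambda_r>0,\qquad b_r^Td\le0\ \text{ if } r\in\mathcal I,\ \bar\lambda_r=0 .
\end{array}
$$

The pairs in $\mathcal N$ do not appear in $(\mathbf Q_\tau)$. Informally, a trap arises when a nonzero second-order point of $(\mathbf Q_\tau)$ nevertheless satisfies $a_{ij}^Td\ge\tau$ on $\mathcal N$.

**Definition 2.1** Let $\bar z$ be M-stationary and satisfy LICQ. A vector $d\ne0$ is a *trapping direction* if the following hold for some $\tau\ge0$.

**(T1)** $d$ is feasible for $(\mathbf Q_\tau)$, and $a_{ij}^Td\ge\tau$ on $\mathcal N$.

**(T2)** There are multipliers $v,\alpha,\beta$ with

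$$
Hd-\sum_{(i,j)\in\mathcal A}v_{ij}a_{ij}+\sum_{r\in\mathcal I}\alpha_rb_r+\nabla h(\bar z)\beta=0,\tag{4}
$$

such that

- $v_{ij}=0$ on $\mathcal N$;
- $v_{ij}\ge0$ and $v_{ij}(a_{ij}^Td-\tau)=0$ on $\mathcal P$;
- if $\bar\nu_i=0$, then $v_i$ is M-signed and $v_{ij}a_{ij}^Td=0$ for $j\in A_i$;
- if $r\in\mathcal I$ and $\bar\lambda_r=0$, then $\alpha_r\ge0$ and $\alpha_rb_r^Td=0$.

**(T3)** $H$ is positive semidefinite on

$$
S=\{\xi\mid a_{ij}^T\xi=0\text{ on }\mathcal K,\ \ b_r^T\xi=0\text{ if }r\in\mathcal I\text{ and }b_r^Td=0,\ \ \nabla h(\bar z)^T\xi=0\}.
$$

Here $\mathcal K$ consists of $\mathcal E$, the pairs in $\mathcal P$ with $a_{ij}^Td=\tau$, and the following pairs for each $i$ with $\bar\nu_i=0$: the pair with $v_{ij}<0$ if there is one, and otherwise all active pairs $(i,j)$ with $a_{ij}^Td=0$.

The point $\bar z$ is a *trap* if $\mathcal N\neq\emptyset$ and a trapping direction exists.

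By scaling, only $\tau=0$ and $\tau=1$ matter. The case $\tau=0$ is akin to criticality of a multiplier (Izmailov and Solodov 2014). Multiplying (4) by $d$ gives

$$
d^THd=\tau\sum_{(i,j)\in\mathcal P}v_{ij}.\tag{5}
$$

**Example 2.1** For $c\in\mathbb R$ and $z=(x_1,y_1,x_2,y_2)$, consider

$$
\min\ \tfrac12\big[(x_1-1)^2+(x_2+1)^2+(y_1-cy_2)^2+y_2^2\big]\quad\text{s.t.}\quad 0\le x_i\perp y_i\ge0,\ \ i=1,2 .
$$

LICQ holds at every feasible point. At an M-stationary point, the partial derivative with respect to each positive coordinate vanishes. This leaves only the origin and the minimizer $z^*=(1,0,0,0)$. ULSC fails at both.

At the origin, $\bar u_1=(-1,0)$ and $\bar u_2=(1,0)$. Thus $\mathcal N$ corresponds to $y_1$ and $\mathcal P$ to $y_2$. The only stationary point of $(\mathbf Q_\tau)$ is $\tau(0,c,0,1)$, so the origin is a trap exactly when $c\ge1$.

We turn to the aggregation function. The weights

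$$
\eta_{ij}=\eta_{ij}(t,z)=\exp\big((G_i(t,z)-G_{ij}(z))/t\big)
$$

are positive and sum to one over $j$. The Lagrangian of $(\mathbf P_t)$ is $L_t=f-\sum_i\nu_iG_i(t,\cdot)+\lambda^Tg+\mu^Th$. With its multipliers we always associate $u_{ij}=\nu_i\eta_{ij}$ and $w=(u,\lambda,\mu)$.

**Lemma 2.1** (i) *We have*

$$
0\le\min_jG_{ij}(z)-G_i(t,z)\le t\ln\ell,\qquad G_{ij}(z)=G_i(t,z)+t\ln(1/\eta_{ij}).\tag{6}
$$

*There is $\gamma>0$ such that $G_{ij}(z)\ge\gamma$ and $\eta_{ij}\le e^{-\gamma/t}$ for $j\notin A_i$ and $z$ near $\bar z$.*

(ii) *$\nabla L_t=\nabla L(z,w)$. If $\nabla G_i(t,z)^T\xi=0$ for all $i$, then*

$$
\xi^T\nabla^2L_t\,\xi=\xi^T\nabla^2L(z,w)\,\xi+\sum_i\Gamma_i,\qquad \Gamma_i=\frac1t\sum_ju_{ij}\big(\nabla G_{ij}(z)^T\xi\big)^2 .\tag{7}
$$

*If also $\eta_{ip}\ge1/\ell$, then*

$$
|\Gamma_i|\le\frac{1+\ell}{t}\sum_{j\ne p}|u_{ij}|\big(\nabla G_{ij}(z)^T\xi\big)^2 .\tag{8}
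$$

(iii) *Let $t_k\to0$ and $z^k\to\bar z$, and let LICQ hold at $\bar z$. Along a subsequence, $\eta^k=\eta(t_k,z^k)$ converges to some $\bar\eta$, there are fixed indices $p(i)\in A_i$ with $\eta^k_{ip(i)}\ge1/\ell$, and the vectors*

$$
\nabla G_i(t_k,z^k),\quad \nabla G_{ij}(z^k)\ \ (j\in A_i\setminus\{p(i)\}),\quad \nabla g_r(z^k)\ \ (r\in\mathcal I),\quad \nabla h_l(z^k)\tag{9}
$$

*converge to a linearly independent family.*

*Proof* Part (i) follows from the definitions and continuity. Differentiation gives $\nabla G_i=\sum_j\eta_{ij}\nabla G_{ij}$ and

$$
\nabla^2G_i=\sum_j\eta_{ij}\nabla^2G_{ij}-\frac1t\Big(\sum_j\eta_{ij}\nabla G_{ij}\nabla G_{ij}^T-\nabla G_i\nabla G_i^T\Big),
$$

which yields (7). Put $x_j=\nabla G_{ij}^T\xi$. Since $\sum_j\eta_{ij}x_j=0$, the Cauchy–Schwarz inequality gives $(\eta_{ip}x_p)^2\le\sum_{j\ne p}\eta_{ij}x_j^2$, and (8) follows.

For (iii), let $p(i)$ index a largest weight and pass to a subsequence. The limit family is the LICQ family with $a_{ip(i)}$ replaced by $\sum_{j\in A_i}\bar\eta_{ij}a_{ij}$, and $\bar\eta_{ip(i)}>0$. □

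The next lemma constructs feasible points of $(\mathbf P_t)$ with prescribed weights.

**Lemma 2.2** *Let LICQ hold at $\bar z$, and let $t\le\rho=\rho(t)\to0$ as $t\to0$. Let $d$ satisfy $b_r^Td\le0$ $(r\in\mathcal I)$ and $\nabla h(\bar z)^Td=0$. Suppose that numbers $\theta_{ij}(t)>0$, $(i,j)\in\mathcal A$, satisfy*

$$
\sum_{j\in A_i}\theta_{ij}=1,\qquad \frac t\rho\ln\frac1{\theta_{ij}}\to a_{ij}^Td .
$$

*Then, for small $t$, $(\mathbf P_t)$ has a feasible point $z_t=\bar z+\rho d+o(\rho)$ such that $g_r(z_t)=\rho\,b_r^Td$ on $\mathcal I$ and $\eta_{ij}(t,z_t)=(1-\kappa_i)\theta_{ij}$ on $\mathcal A$, where $0\le\kappa_i=O(e^{-\gamma/t})$.*

*Proof* Choose a matrix $B$ such that

$$
F(z)=\big(G_{\mathcal A}(z),\,g_{\mathcal I}(z),\,h(z),\,B(z-\bar z)\big)
$$

has a square nonsingular Jacobian at $\bar z$. Put $\kappa_i(z)=\sum_{j\notin A_i}e^{-G_{ij}(z)/t}$, and let $y_t(z)$ have the corresponding blocks

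$$
t\ln(1/\theta_{ij})-t\ln(1-\kappa_i(z)),\qquad \rho\,b_r^Td,\qquad 0,\qquad \rho Bd .
$$

On a small closed ball $U$ around $\bar z$, we have $y_t(z)=\rho F'(\bar z)d+o(\rho)$ uniformly. For small $t$, the continuous map $F^{-1}\circ y_t$, formed with the local inverse of $F$, therefore maps $U$ into itself. By Brouwer's theorem it has a fixed point $z_t$, and $z_t=\bar z+\rho d+o(\rho)$.

At this point $e^{-G_{ij}/t}=(1-\kappa_i)\theta_{ij}$ on $\mathcal A$. Hence $\sum_{j=1}^\ell e^{-G_{ij}/t}=1$, that is, $G_i(t,z_t)=0$. The other assertions follow from $F(z_t)=y_t(z_t)$. □

## 3 Global convergence of the smoothing method

Since inexact solutions can weaken convergence results for MPCC (Kanzow and Schwartz 2015), we allow errors from the start. We call $z$ an *$(\varepsilon,\delta)$-second-order point* of $(\mathbf P_t)$ if there are multipliers such that

$$
\begin{gathered}
\|\nabla L_t\|\le\varepsilon,\qquad |G_i(t,z)|\le\varepsilon,\qquad |h_l(z)|\le\varepsilon,\qquad g_r(z)\le\varepsilon,\\
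\lambda\ge0,\qquad \lambda_r=0\ \text{ if }g_r(z)<-\varepsilon,
\end{gathered}\tag{10}
$$

and

$$
\xi^T\nabla^2L_t\,\xi\ge-\delta\|\xi\|^2\tag{11}
$$

for all $\xi$ orthogonal to every $\nabla G_i(t,z)$, every $\nabla h_l(z)$, and every $\nabla g_r(z)$ with $g_r(z)\ge-\varepsilon$. For $\varepsilon=\delta=0$ these are the conditions used by Yin and Zhang, and we speak of *exact* second-order points.

Throughout this section we assume:

**(A)** $t_k\downarrow0$, and $z^k$ is an $(\varepsilon_k,\delta_k)$-second-order point of $(\mathbf P_{t_k})$, where $\varepsilon_k=o(\sigma(t_k))$ and $\delta_k\to0$.

By (6) and (10), all accumulation points of $\{z^k\}$ are feasible for (1).

**Lemma 3.1** *Let $z^k\to\bar z$, let LICQ hold at $\bar z$, and put $\rho_k=\|z^k-\bar z\|$. Then $\bar z$ is M-stationary. Along a subsequence as in Lemma 2.1(iii),*

$$
\|w^k-\bar w\|=O(\rho_k+\varepsilon_k+e^{-\gamma/t_k}),\tag{12}
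$$

$$
u_{ij}^k\ge-Ct_k\qquad\text{for } j\in A_i\setminus\{p(i)\}.\tag{13}
$$

*Proof* For large $k$ we have $\lambda_r^k=0$ off $\mathcal I$, and $|u^k_{ij}|\le\ell e^{-\gamma/t_k}|u^k_{ip(i)}|$ off $\mathcal A$. Thus LICQ and $\|\nabla L(z^k,w^k)\|\le\varepsilon_k$ show that $w^k$ is bounded. Every cluster point satisfies (3), so $w^k$ converges to the unique solution $\bar w$ of (3). Moreover,

$$
\nabla L(\bar z,w^k)-\nabla L(\bar z,\bar w)=O(\rho_k+\varepsilon_k),
$$

and LICQ gives (12).

Inequality (13) needs proof only for those $k$ with $\nu_i^k<0$. Choose bounded vectors $\xi^k$ with $\nabla G_{ij}(z^k)^T\xi^k=1$ that are orthogonal to the other members of (9). They are admissible in (11). All terms of $\Gamma_i$ are nonpositive, so $\Gamma_i\le u_{ij}^k/t_k$. For $i'\ne i$, only inactive pairs contribute to the right side of (8), so $\Gamma_{i'}\to0$. Now (7) and (11) give (13).

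The entries of $u_i^k$ have a common sign. By (13), $\bar u_i$ is therefore M-signed. □

We can now prove the main result.

**Theorem 3.1** *Assume (A), and let $\bar z$ be an accumulation point of $\{z^k\}$ at which LICQ holds. Then $\bar z$ is M-stationary, and it is B-stationary unless it is a trap.*

*More precisely, suppose that $z^k\to\bar z$ and $\bar z$ is not B-stationary. Then $\sigma(t_k)=O(\|z^k-\bar z\|)$, and every accumulation point of $(z^k-\bar z)/\|z^k-\bar z\|$ is a trapping direction.*

*Proof* By Lemma 3.1 it suffices to prove the second statement. Its assertions follow if every subsequence has a further subsequence satisfying them, so we pass to subsequences freely. Write $\sigma_k=\sigma(t_k)$. By Proposition 2.1, $\mathcal N\ne\emptyset$.

*Step 1: the scale.* Let $(i,j)\in\mathcal N$. Then $\nu_i^k\to\bar\nu_i<0$. Also $j\ne p(i)$, because $\bar u_{ip(i)}=\bar\nu_i\bar\eta_{ip(i)}\neq0$. By (13), $\eta_{ij}^k\le Ct_k$, and (6) gives

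$$
G_{ij}(z^k)\ge\sigma_k-Ct_k-\varepsilon_k\qquad\text{on }\mathcal N.\tag{14}
$$

Since $G_{ij}(z^k)=O(\rho_k)$, we obtain $\sigma_k=O(\rho_k)$. Consequently $t_k$ and $\varepsilon_k$ are $o(\rho_k)$. In view of (12), we may assume that

$$
\frac{z^k-\bar z}{\rho_k}\to d,\qquad \frac{\sigma_k}{\rho_k}\to\tau\in[0,\infty),\qquad \frac{w^k-\bar w}{\rho_k}\to(v,\alpha,\beta).
$$

The components of $(v,\alpha)$ for inactive constraints are zero. Dividing $\nabla L(z^k,w^k)=O(\varepsilon_k)$ by $\rho_k$ and using Taylor's formula gives (4).

By (6), and because $(t_k/\rho_k)\ln(\rho_k/t_k)\to0$,

$$
\frac{t_k}{\rho_k}\ln\frac1{\eta^k_{ij}}\to a_{ij}^Td\ \text{ on }\mathcal A,\qquad \frac{t_k}{\rho_k}\ln\frac1{t_k}\to\tau,\qquad \frac{t_k}{\rho_k}\ln\frac1{\rho_k}\to\tau.\tag{15}
$$

*Step 2: (T1) and (T2).* By (15), $a_{ij}^Td\ge0$ on $\mathcal A$, with equality whenever $\bar\eta_{ij}>0$. This covers $\mathcal E$ and all pairs $(i,p(i))$, so $\min_{j\in A_i}a_{ij}^Td=0$ for every $i$.

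On $\mathcal N$, (14) gives $a_{ij}^Td\ge\tau$. Also $-Ct_k\le u_{ij}^k<0$, so $v_{ij}=0$.

On $\mathcal P$, we have $0<u^k_{ij}\le C\rho_k$. Hence $v_{ij}\ge0$ and $\eta_{ij}^k\le C\rho_k$, and (15) gives $a_{ij}^Td\ge\tau$. If this inequality is strict, then

$$
\eta_{ij}^k/t_k=\exp\big(-(\rho_k/t_k)(a_{ij}^Td-\tau+o(1))\big)\to0 .
$$

In that case $u^k_{ij}=o(t_k)$ and $v_{ij}=0$.

If $\bar\nu_i=0$, then $\nu_i^k=O(\rho_k)$. The common sign of the entries of $u_i^k$ and (13) show that $v_i$ is M-signed. If $j\in A_i$ and $a_{ij}^Td>0$, then

$$
|u_{ij}^k|/t_k\le C(\rho_k/t_k)\exp\big(-(\rho_k/t_k)(a_{ij}^Td+o(1))\big)\to0,
$$

and again $v_{ij}=0$.

Finally, (10) gives $\nabla h(\bar z)^Td=0$ and $b_r^Td\le0$ on $\mathcal I$. If $b_r^Td<0$, then $g_r(z^k)<-\varepsilon_k$ for large $k$, so $\lambda_r^k=0$ and $\bar\lambda_r=\alpha_r=0$. If $\bar\lambda_r=0$, then $\alpha_r\ge0$. This proves (T1) and (T2).

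*Step 3: (T3).* We claim that every pair $(i,j)\notin\mathcal K$ satisfies

$$
\bar\eta_{ij}=0,\qquad \limsup_k\,u_{ij}^k/t_k\le0 .\tag{16}
$$

For inactive pairs this follows from Lemma 2.1(i). On $\mathcal N$ it follows from Step 1. Step 2 covers the pairs in $\mathcal P$ with $a_{ij}^Td>\tau$, and those with $\bar\nu_i=0$ and $a_{ij}^Td>0$. In the remaining case, $\bar\nu_i=0$ and $v_{ij'}<0$ for some $j'\ne j$. Then $\nu_i^k/\rho_k\to v_{ij'}<0$, so $u_{ij}^k<0$ and $\bar\eta_{ij}=v_{ij}/v_{ij'}=0$.

Let $\xi\in S$. From (9), retain all $\nabla G_i(t_k,z^k)$, all $\nabla h_l(z^k)$, the $\nabla G_{ij}(z^k)$ with $(i,j)\in\mathcal K$, and the $\nabla g_r(z^k)$ with $b_r^Td=0$. By (16), $\xi$ is orthogonal to the limits of the retained vectors. These limits are independent, so there are $\xi^k\to\xi$ orthogonal to the retained vectors themselves. By the last paragraph of Step 2, $\xi^k$ is admissible in (11).

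If $\nu_i^k\le0$, then $\Gamma_i\le0$. If $\nu_i^k>0$, apply (8) with $p=p(i)$. The terms from $\mathcal K$ vanish, and the others are $o(1)$ by (16). Thus $\limsup\Gamma_i\le0$ for every $i$, and (7) and (11) give $\xi^TH\xi\ge0$. □

ULSC forces $\mathcal N=\emptyset$, and so does asymptotic weak nondegeneracy, since $\bar\eta_{ij}=0$ on $\mathcal N$. Hence Theorem 3.1 contains both Theorem 3.1 and Corollary 3.1 of Yin and Zhang (2006), without their assumption that the multipliers converge. The next corollaries treat situations in which those hypotheses can fail.

Let $\mathcal C$ be the critical cone consisting of the feasible points of $(\mathbf Q_0)$ with $a_{ij}^Td\ge0$ on $\mathcal N$.

**Corollary 3.1** *In the setting of Theorem 3.1, suppose that $d^THd\ne0$ for all $d\in\mathcal C\setminus\{0\}$. If $\mathcal P=\emptyset$, or if at most one constraint violates ULSC, then $\bar z$ is B-stationary.*

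*Proof* Trapping directions lie in $\mathcal C$. By (5), a trap must therefore have $\mathcal P\ne\emptyset$ as well as $\mathcal N\ne\emptyset$. These two sets come from different constraints, both of which violate ULSC. □

**Corollary 3.2** *Assume (A). Let the $G_{ij}$ be distinct coordinates of $z$, and let $g$ and $h$ be absent. Then every accumulation point at which $\nabla^2f$ is strictly diagonally dominant is B-stationary.*

*Proof* LICQ holds and $H=\nabla^2f(\bar z)$. Suppose that $\bar z$ is a trap with direction $d$, and let $|d_q|=\|d\|_\infty$. Diagonal dominance gives $(Hd)_q\ne0$. By (4), coordinate $q$ is an active $G_{ij}$ with $v_{ij}\ne0$. Since $d_q\neq0$, (T1) and (T2) force $(i,j)\in\mathcal P$ and $d_q=\tau$. Thus $\|d\|_\infty=\tau$, and all coordinates of maximal modulus belong to $\mathcal P$. By (T1), the coordinates in $\mathcal N$ also have maximal modulus, a contradiction. □

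Failure of ULSC cannot in general be avoided in one-parameter families. For example, when minimizing $\frac12\|z\|^2-y^Tz$ subject to $0\le z_1\perp z_2\ge0$, ULSC fails at the origin whenever $y_1y_2=0$, and every line of vectors $y$ meets this set. Traps are rarer.

**Corollary 3.3** *Let LICQ hold at all feasible points of (1). For $s\in\mathbb R$, let $V_s$ be the set of $y\in\mathbb R^n$ for which (1) with objective $f(z)+\frac s2\|z\|^2-y^Tz$ has a trap. For all but countably many $s$, the set $V_s$ has $(n-1)$-dimensional Hausdorff measure zero. For such $s$, almost every line of any given direction consists entirely of vectors $y$ for which all accumulation points under (A) are B-stationary.*

*Proof* Fix one of the finitely many choices of active sets. By LICQ, the pairs $(z,w)$ of feasible points with these active sets and multiplier vectors supported on them form an $n$-dimensional manifold. With $L$ formed from the original $f$, a trap satisfies $y=\nabla L(z,w)+sz$. This expression is locally Lipschitz in $(z,w)$.

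The pairs at which two multipliers of active constraints vanish lie in finitely many manifolds of dimension $n-2$, so their images are null.

Otherwise a trap has exactly one vanishing active multiplier $u_{ij}$, with $\mathcal N=\{(i,j)\}$. It lies in the $(n-1)$-dimensional submanifold $\Sigma=\{u_{ij}=0\}$. Let $T(z)$ be the subspace orthogonal to all active gradients except $\nabla G_{ij}(z)$. By (T1) and (4), $-s$ is an eigenvalue of the restriction of the form $\nabla^2L(z,w)$ to $T(z)$.

Let $\Sigma_s$ be the closed subset of $\Sigma$ with this property. Each point belongs to at most $n$ of the sets $\Sigma_s$, and the $(n-1)$-dimensional measure on $\Sigma$ is $\sigma$-finite. Hence $\Sigma_s$, and with it its image, is null for all but countably many $s$.

The projection of a null set $V_s$ onto any hyperplane is null. Together with Theorem 3.1, this proves the last assertion. □

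## 4 Necessity of the condition

We first show that no trap can be excluded on the basis of first and second derivatives at the point.

**Theorem 4.1** *Let LICQ hold at a feasible point $\bar z$ of (1) that is not B-stationary. The following are equivalent.*

(a) *$\bar z$ is a trap.*

(b) *There are a $C^2$ objective $\tilde f$, with the same gradient and Hessian as $f$ at $\bar z$, and a sequence $t_k\downarrow0$, such that exact second-order points $z^k$ of $(\mathbf P_{t_k})$ with objective $\tilde f$ converge to $\bar z$.*

(c) *Statement (b) holds with points $z^k$ that are also strict local minimizers.*

*Proof* Clearly (c) implies (b), and (b) implies (a) by Theorem 3.1. Assume (a), and take $d,v,\alpha,\beta$ as in Definition 2.1, with $\tau\in\{0,1\}$.

*Step 1: approximate KKT points.* Put $\rho=t\ln(1/t)$ if $\tau=1$, and $\rho=t\ln^2(1/t)$ if $\tau=0$. Put $\omega=\sqrt{t\rho}$, so that $t=o(\omega)$ and $\omega=o(\rho)$. Note that

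$$
t^2/\rho\le x(t)\le C\rho\quad\Longrightarrow\quad (t/\rho)\ln(1/x(t))\to\tau.\tag{17}
$$

Let $s_i=-1$ if $\bar\nu_i<0$, or if $\bar\nu_i=0$ and $v_i$ has a negative entry. Otherwise let $s_i=1$. Let $\tau_i=\tau$ if $\bar\nu_i\ne0$, and $\tau_i=0$ otherwise. Define

$$
u_{ij}=\begin{cases}\bar u_{ij}+\rho v_{ij}+s_i\omega, & (i,j)\in\mathcal K,\\[2pt] s_i\,(t^2/\rho)\exp\big(-(a_{ij}^Td-\tau_i)\rho/t\big), & (i,j)\in\mathcal A\setminus\mathcal K.\end{cases}
$$

For small $t$, (T1) and (T2) give

$$
s_iu_{ij}\ge\omega\ \text{ on }\mathcal K,\qquad 0<s_iu_{ij}\le t^2/\rho\ \text{ on }\mathcal A\setminus\mathcal K.\tag{18}
$$

The set $\mathcal K$ contains at least one pair for each $i$, and exactly one if $s_i=-1$.

Put $\tilde\nu_i=\sum_{j\in A_i}u_{ij}$ and $\theta_{ij}=u_{ij}/\tilde\nu_i>0$. The quantities $|u_{ij}|$ on $\mathcal E$, and $|\tilde\nu_i|$ for $\bar\nu_i\ne0$, have positive limits. The other $|u_{ij}|$ on $\mathcal K$, and the other $|\tilde\nu_i|$, lie between $\omega$ and $C\rho$. Thus (17) and the definition of $u_{ij}$ give

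$$
\frac t\rho\ln\frac1{|u_{ij}|}\to a_{ij}^Td+\tau-\tau_i\ \text{ on }\mathcal A,\qquad \frac t\rho\ln\frac1{|\tilde\nu_i|}\to\tau-\tau_i .
$$

Hence Lemma 2.2 applies and yields feasible points $z_t=\bar z+\rho d+o(\rho)$.

Take $\nu_i=\tilde\nu_i/(1-\kappa_i)$, so that $\nu_i\eta_{ij}(t,z_t)=u_{ij}$ on $\mathcal A$. Take $\mu=\bar\mu+\rho\beta$. Take $\lambda_r=\bar\lambda_r+\rho\alpha_r+\omega$ if $r\in\mathcal I$ and $b_r^Td=0$, and $\lambda_r=0$ otherwise. For small $t$, we have $\lambda\geq0$, and $\lambda_r>0$ exactly when $g_r(z_t)=0$.

Since $\bar u_{ij}=v_{ij}=0$ on $\mathcal A\setminus\mathcal K$, the associated vector is $w_t=\bar w+\rho(v,\alpha,\beta)+o(\rho)$, with $v$ and $\alpha$ extended by zero. By (4),

$$
q_t:=\nabla L(z_t,w_t)=o(\rho).
$$

*Step 2: curvature.* We claim that (11) holds at $z_t$, with $\varepsilon=0$, for some $0\le\delta_t\to0$. Otherwise, along a sequence $t\to0$, there are admissible unit vectors $\xi_t\to\xi$ for which (7) is bounded above by a negative constant.

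If $s_i=-1$, let $(i,p)$ be the pair in $\mathcal K$. By (18) and Lemma 2.1(i), $u_{ij}=o(t)$ for $j\ne p$, and $\eta_{ip}\to1$. So (8) gives $\Gamma_i\to0$. If $s_i=1$, then $\Gamma_i\ge0$. It follows that all $\Gamma_i$ are bounded.

The terms of each $\Gamma_i$ have a common sign, and $|u_{ij}|/t\ge\omega/t\to\infty$ on $\mathcal K$. Therefore $a_{ij}^T\xi=0$ on $\mathcal K$, and $\xi\in S$. The lower limit of (7) is then at least $\xi^TH\xi\ge0$, a contradiction.

*Step 3: the new objective.* Choose $t_k\downarrow0$ such that $z^k=z_{t_k}$ and $r_k=\|z^k-\bar z\|$ satisfy $0<r_{k+1}<r_k/3$. The balls with centers $z^k$ and radii $r_k/2$ are disjoint. Let $\chi$ be a smooth function supported in the ball of radius $1/2$ about $0$ and equal to $1$ near $0$. Put

$$
\varphi(z)=\sum_k\chi\Big(\frac{z-z^k}{r_k}\Big)\Big[-q_{t_k}^T(z-z^k)+\tfrac12\big(\delta_{t_k}+\tfrac1k\big)\|z-z^k\|^2\Big].
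$$

Since $d\ne0$, we have $q_{t_k}=o(r_k)$. On the $k$th ball, therefore, $\varphi=o(r_k^2)$, $\nabla\varphi=o(r_k)$ and $\nabla^2\varphi=o(1)$, while $\|z-\bar z\|\ge r_k/2$. Thus $\varphi$ is $C^2$, and its gradient and Hessian vanish at $\bar z$.

For $\tilde f=f+\varphi$, the point $z^k$ is a KKT point of $(\mathbf P_{t_k})$ with strict complementarity. The Hessian of the Lagrangian is positive definite on the tangent space. Hence $z^k$ is an exact second-order point and a strict local minimizer. □

Under a strict form of the condition, the objective need not be changed, and every small $t$ may be used.

**Theorem 4.2** *Let $\bar z$ be M-stationary and satisfy LICQ. Suppose that $\bar d$ is a strict local minimizer of $(\mathbf Q_1)$ with $a_{ij}^T\bar d>1$ on $\mathcal N$. Then, for all small $t>0$, $(\mathbf P_t)$ has a local minimizer*

$$
z_t=\bar z+t\ln(1/t)\,(\bar d+o(1)),
$$

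*and $z_t$ is an exact second-order point.*

*Proof* Write $\sigma=\sigma(t)$. Choose $\zeta>0$ and a closed ball $D$ centered at $\bar d$ such that $\bar d$ is the only minimizer of $(\mathbf Q_1)$ in $D$, and $a_{ij}^Td\ge1+2\zeta$ for $d\in D$ and $(i,j)\in\mathcal N$.

Let $X_t$ be the set of feasible points of $(\mathbf P_t)$ in $\bar z+\sigma D$. For $z=\bar z+\sigma d\in X_t$, (6) gives, uniformly,

$$
\eta_{ij}=t^{\,a_{ij}^Td+o(1)}\qquad\text{on }\mathcal A.\tag{19}
$$

For $\bar\nu_i\ne0$, let $\pi_{ij}=\bar u_{ij}/\bar\nu_i$. This is a probability vector in $j$. By Jensen's inequality,

$$
K_i:=\sum_{j:\,\pi_{ij}>0}\pi_{ij}\ln\frac{\pi_{ij}}{\eta_{ij}}\ \ge\ -\ln\sum_{j:\,\pi_{ij}>0}\eta_{ij}\ \ge\ \sum_{j:\,\pi_{ij}=0}\eta_{ij}\ \ge0.\tag{20}
$$

If $\bar\nu_i<0$, then $\pi_{ip}=1$ for one index $p$, and (19) gives $K_i=-\ln\eta_{ip}=O(t^{1+\zeta})$.

On $X_t$ we have $f=L(\cdot,\bar w)+\sum\bar u_{ij}G_{ij}-\bar\lambda^Tg$ and $G_{ij}=t\ln(1/\eta_{ij})$. Expanding $L$ at $\bar z$, we obtain a constant $f_t$ such that, uniformly on $X_t$,

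$$
\frac{f(z)-f_t}{\sigma^2}=\tfrac12d^THd+R_t(z)+o(1),\qquad R_t(z)=\frac1{\sigma^2}\Big(t\sum_{\bar\nu_i>0}\bar\nu_iK_i-\bar\lambda^Tg(z)\Big)\ge0.\tag{21}
$$

Apply Lemma 2.2 with $\rho=\sigma$ and direction $\bar d$. For the weights, take $\pi_{ij}$ on $\mathcal E$ and $t^{\,a_{ij}^T\bar d}$ on the other active pairs, and normalize over $j$. The normalizing sums lie in $[1,\ell]$ and equal $1+O(t)$ when $\bar\nu_i\ne0$. The resulting points belong to $X_t$ and satisfy $K_i=O(t)$ and $\bar\lambda^Tg=0$. At these points, (21) tends to $\frac12\bar d^TH\bar d$.

Let $z_t=\bar z+\sigma d_t$ minimize $f$ on the compact set $X_t$, and let $d$ be a cluster point of $d_t$. Comparison with the points just constructed shows that $R_t(z_t)$ is bounded and that $d^THd\le\bar d^TH\bar d$. In particular, $K_i=O(t\ln^2(1/t))$ for $\bar\nu_i>0$, and $g_r(z_t)=O(\sigma^2)$ for $\bar\lambda_r>0$.

By (19) and (20), $a_{ij}^Td\ge1$ on $\mathcal P$. Since each $K_i$ is bounded, $\eta_{ij}$ is bounded away from zero on $\mathcal E$, so $a_{ij}^Td=0$ there. The remaining constraints of $(\mathbf Q_1)$ follow from (6), the estimate for $g_r$, and the feasibility of $z_t$. Hence $d=\bar d$.

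Thus $d_t$ is interior to $D$ for small $t$, and $z_t$ is a local minimizer of $(\mathbf P_t)$. By Lemma 2.1(iii), the active constraint gradients of $(\mathbf P_t)$ at $z_t$ are independent for small $t$. The standard second-order necessary conditions therefore hold. □

In the following case, one convex quadratic program decides the question for the given objective.

**Corollary 4.1** *Let $\bar z$ be M-stationary, satisfy LICQ, and not be B-stationary. Suppose that $|A_i|=1$ whenever $\bar\nu_i=0$, and that $H$ is positive definite on the subspace defined by the equality constraints of $(\mathbf Q_1)$. Let $\bar d$ be the unique solution of $(\mathbf Q_1)$, and put*

$$
\vartheta=\min_{(i,j)\in\mathcal N}a_{ij}^T\bar d .
$$

(i) *If $\vartheta<1$, no sequence satisfying (A) accumulates at $\bar z$.*

(ii) *If $\vartheta>1$, then $\bar z$ is the limit of local minimizers of $(\mathbf P_t)$ as $t\to0$.*

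(iii) *If $\vartheta=1$, the data are $C^3$, and strict complementarity holds in $(\mathbf Q_1)$ at $\bar d$, then no sequence of exact second-order points with $t_k\downarrow0$ accumulates at $\bar z$.*

*Proof* The problem $(\mathbf Q_1)$ is a strictly convex quadratic program, and it is feasible by LICQ. By (5), no trapping direction has $\tau=0$. For $\tau=1$, (T2) is the KKT system of $(\mathbf Q_1)$, and (T3) is automatic. So $\bar z$ is a trap exactly when $\vartheta\ge1$. Theorems 3.1 and 4.2 give (i) and (ii).

For (iii), suppose that such a sequence converges to $\bar z$. By the proof of Theorem 3.1, along a subsequence,

$$
(z^k-\bar z,\ w^k-\bar w)/\sigma_k\to(\bar d,v,\alpha,\beta).
$$

Put $\hat\sigma_k=t_k\ln(1/\sigma_k)=\sigma_k-t_k\ln\ln(1/t_k)$. Then:

- On $\mathcal P\cap\mathcal K$ we have $v_{ij}>0$, so $u_{ij}^k$ has exact order $\sigma_k$, and $G_{ij}(z^k)=\hat\sigma_k+O(t_k)$.
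- On the rest of $\mathcal K$ we have $G_{ij}(z^k)=O(t_k)$, and off $\mathcal K$ we have $u_{ij}^k=O(t_k)$.
- For $r\in\mathcal I$, $g_r(z^k)=0$ if $b_r^T\bar d=0$, and $\lambda_r^k=0$ otherwise.

The Taylor remainders are $O(\sigma_k^2)=o(t_k)$. Hence $(z^k-\bar z,w^k-\bar w)$ solves, up to $O(t_k)$, the KKT equations of $(\mathbf Q_{\hat\sigma_k})$ with the active set of $\bar d$. This linear system has a fixed nonsingular matrix, and its solution is $\hat\sigma_k(\bar d,v,\alpha,\beta)$.

For a pair in $\mathcal N$ attaining $\vartheta=1$, we obtain $G_{ij}(z^k)=\hat\sigma_k+O(t_k)$. This contradicts (14). □

In Example 2.1 we have $\vartheta=c$, and strict complementarity holds in $(\mathbf Q_1)$. If $c\le1$, every bounded sequence of exact second-order points with $t_k\downarrow0$ therefore converges to the minimizer $z^*$, although ULSC fails at both M-stationary points. If $c>1$, there are local minimizers $t\ln(1/t)\,((0,c,0,1)+o(1))$. They converge to the origin, which is not B-stationary.

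## 5 Further remarks

The tolerance in (A) cannot be relaxed to $O(\sigma(t_k))$. Consider minimizing $\frac12(x-1)^2+\frac12y^2$ subject to $0\le x\perp y\ge0$. The origin is not B-stationary, and by (5) it is not a trap. The points

$$
(x,y)=\big(-t\ln(1-t^2),\ 2\sigma(t)\big)
$$

are feasible for $(\mathbf P_t)$. With $\nu=-1$, their gradient residual is $2\sigma(t)+O(t^2)$, and (8) bounds the negative curvature term by $3t\|\xi\|^2$. For small $t$ they are thus $(3\sigma(t),0)$-second-order points, and they converge to the origin.

Unlike ULSC, the trap condition depends on the scaling of the constraints, as the method itself does. Multiplying both functions of the first pair in Example 2.1 by $s>0$ leaves the MPCC unchanged but replaces $\vartheta$ by $sc$.

Finally, Theorem 4.1 is exact for conditions on first and second derivatives at the limit. At a trap not covered by Theorem 4.2, the behavior for one particular objective may depend on more than these derivatives. For $c=1$, the quadratic objective of Example 2.1 has no exact second-order points converging to the origin, whereas some $C^2$ objective with the same gradient and Hessian there does. Limit points at which LICQ fails are not treated here.
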